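# A Geometric-Mean Law for Observed and Expected Fisher Information in Interval Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wald interval takes its variance from either the observed or the expected Fisher information matrix. With a fixed number of parameters, the two variance estimates $V_H$ and $V_F$ agree to first order, and earlier comparisons of confidence levels favor $V_F$. We study the regime in which they do not agree. The target is the coefficient of a Gaussian white input. The disturbance is fitted by a signal-plus-noise model that may have any dimension and may be nonconvex or misspecified. Under identifiability and mild regularity conditions, we prove that the maximum likelihood estimate (MLE) is asymptotically normal with variance $V_H^2/V_F$ if and only if the nuisance fit is stable in an explicit, weak sense. In that case $V_H$ is the geometric mean of $V_F$ and the correct variance. When $V_H$ and $V_F$ differ, both Wald intervals undercover, and the observed information gives the more accurate one.

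**Index Terms.** MLE, observed FIM, expected FIM, interval estimation, nuisance parameters.

## I. Introduction

Let $\hat\psi$ be the MLE of a scalar parameter with true value $\psi^*$. Its variance is usually estimated by a diagonal entry of an inverse Fisher information matrix (FIM), evaluated at the MLE. We write $V_H$ for the estimate from the observed FIM and $V_F$ for the estimate from the expected FIM. In a regular model of fixed dimension, $V_H/V_F\to1$, and both give asymptotically correct intervals.

The choice between them has a long history. Efron and Hinkley [1] favor $V_H$ as an approximation to the conditional variance, and Lindsay and Li [2] favor it as a predictor of the realized squared error. Cao [3] finds that $V_F$ is the better estimate of the unconditional variance. Yuan and Spall [4] and Jiang [5] compare the mean squared errors (MSEs) of the resulting confidence levels and also favor $V_F$. These works compare two quantities that are both correct in the limit.

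The choice matters most when $V_H/V_F$ stays away from one, as can happen when the number of nuisance parameters is comparable to the sample size. We treat this regime for the coefficient of a Gaussian white input, and establish the law

$$\frac{\hat\psi-\psi^*}{\sqrt{V_H^2/V_F}}\xrightarrow{\text{dist}}N(0,1).\tag{1}$$

Theorem 1 gives a necessary and sufficient condition for (1). The condition concerns a number $L$ that measures near-ties in the nuisance likelihood. With $n$ observations, $L=O_P(n)$ always holds, and (1) holds exactly when $L=o_P(n)$. There is no restriction on the dimension, no convexity assumption and no bound on third derivatives. Theorem 2 then shows that $V_F\le V_H\le V_H^2/V_F$ asymptotically. Thus the fixed-dimensional ranking of [4], [5] is reversed once the two estimates differ at first order.

Several special corrections anticipate (1). For mixed models with a fixed number of variance parameters, Kenward and Roger [7] add the correction of Kackar and Harville [6] twice. This parallels the expansion $V_H^2/V_F\approx V_F+2(V_H-V_F)$. Newey and Windmeijer [8] use a related sandwich formula with many weak moment conditions.

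Variance inflation in high-dimensional convex regression is established in [9], [10]. The closest work is that of Bellec and Zhang [11]. For convex penalized least squares with Gaussian design, they studentize by the residual norm divided by the residual degrees of freedom. They allow correlated designs and penalties, which we do not consider. To our knowledge, the law (1) for general nonconvex likelihoods, the resulting order of the two intervals, and the converse are new.

The proof adapts three known devices: a Rice-type formula for the density of an estimator [12], change-of-variables inequalities for Gaussian measure [13], and touching by paraboloids [14]. That jumps in a fit invalidate the divergence formula for degrees of freedom is known from [15], [16].

## II. Mathematical Modeling

### A. Problem description

For each $n$ we observe $X,Y\in\mathbb R^n$ with

$$Y=\psi^*X+W,\qquad W=M+\varepsilon .$$

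Here $X$, $\varepsilon$ and $M$ are independent, $X$ and $\varepsilon$ are $N(0,I_n)$, and the law of $M$ is arbitrary. The unit variance of $\varepsilon$ is a choice of scale and is not used in the fit.

The disturbance $W$ is fitted by the densities

$$p(w;\lambda)=\int(2\pi s)^{-n/2}e^{-\|w-\mu\|^2/(2s)}\,\nu_\eta(d\mu),\qquad \lambda=(\eta,s).$$

The signal laws $\nu_\eta$ form an arbitrary family, which may change with $n$. For each $\eta$, the noise variance $s$ ranges over $[c,\infty)$, where $c>0$ is fixed. The model need not contain the law of $W$.

We call the model *Gaussian* if every $p(\cdot;\lambda)$ is a normal density $N(\mu_\lambda,\Sigma_\lambda)$. The mixture, signal-plus-noise and state-space families used in [5] have the above form once their white-noise variance is treated as unknown. The last two are Gaussian.

Put $\ell=\log p$ and $G(w)=\max_\lambda\ell(w,\lambda)$, with maximizer $\hat\lambda(w)=(\hat\eta(w),\hat s(w))$. The MLE $\hat\psi$ is the smallest maximizer of $\psi\mapsto G(Y-\psi X)$, or $\infty$ if there is none. Define

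$$\hat W=Y-\hat\psi X,\quad a(w)=-\nabla_w\ell(w,\hat\lambda(w)),\quad A(w)=-\nabla_w^2\ell(w,\hat\lambda(w)),\quad B(w)=-\nabla^2G(w).$$

The derivatives in $a$ and $A$ hold $\lambda$ fixed. The two variance estimates are

$$V_H=\frac1{X^TB(\hat W)X},\qquad V_F=\frac1{\operatorname{tr}A(\hat W)}.$$

The first is the inverse curvature of the profile log-likelihood. At a smooth, interior, nondegenerate maximum it equals $(H^{-1})_{\psi\psi}$, where $H$ is the observed FIM.

In a Gaussian model, the expected FIM $F$ of $(X,Y)$ has $F_{\psi\psi}=\operatorname{tr}\Sigma_\lambda^{-1}$ and $F_{\psi\lambda}=0$. So $V_F$ is exactly $(F^{-1})_{\psi\psi}$ at the MLE. In a non-Gaussian model, $1/V_F$ is a partial expectation: it averages $H_{\psi\psi}=X^TA(\hat W)X$ over a fresh input with $\hat W$ held fixed.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Let $CI_H$, $CI_F$ and $CI_*$ be the intervals $\hat\psi\pm z\sqrt V$ with $V=V_H$, $V_F$ and $V_H^2/V_F$. The law of $\hat W$ does not depend on $\psi^*$, and we define the confidence levels and their errors by

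$$\pi_j=P(\psi^*\in CI_j\mid\hat W),\qquad \mathrm{MSE}_j=E[\pi_j-(1-\alpha)]^2,\qquad j\in\{H,F,*\}.$$

This is the criterion of [5], applied to actual conditional coverage probabilities.

### B. Notation

The standard normal density and distribution function are $\phi$ and $\Phi$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\operatorname{tr}|\cdot|$ the trace norm. The letter $C$ denotes constants independent of $n$. Set $\hat t=\hat\psi-\psi^*$ and $\hat u=\sqrt n\,\hat t$.

Functions of $w$ written without an argument are evaluated at $W$. Let $\Pi$ be the orthogonal projection onto $a^\perp$, let $B'=\Pi B\Pi$, and put

$$r=\frac{\|a\|}{\sqrt n},\quad \gamma=\frac{\langle\varepsilon,a\rangle}n,\quad \beta=\frac{\operatorname{tr}B'}n,\quad b=\frac{X^TBX}n,\quad \rho=\frac br,\quad Z=\frac{\langle\varepsilon,X\rangle}{\sqrt n}.$$

We set $\rho=0$ if $r=0$, and write $\hat\rho$ for $\rho$ evaluated at $(\hat W,X)$.

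We also use an auxiliary law $Q$. Under $Q$, the pair $(M,\varepsilon)$ has its original law and, given this pair, $X\sim N(0,\Pi)$. Then $Z$ is conditionally centered normal, and when $r>0$,

$$\operatorname{var}_Q(Z\mid M,\varepsilon)=\|\varepsilon\|^2/n-\gamma^2/r^2.\tag2$$

This variance never exceeds $\|\varepsilon\|^2/n$. Hence, for each fixed $K$, the variables $e^{K|Z|}$ are bounded in $L^2(Q)$ for large $n$.

### C. Conditions

**C1 (piecewise smoothness).** The maximum defining $G(w)$ is attained at a measurable $\hat\lambda(w)$ for every $w$. The space $\mathbb R^n$ is a countable disjoint union of $C^1$ submanifolds, on each of which $a$ is $C^1$.

Let $\Omega$ be the union of the open pieces. Its complement is a null set.

**C2 (identifiability).** We have $\hat t=O_P(1)$. For each $\sigma_1\ge1$ there is $\gamma_0>0$ such that

$$\sup_{1\le\sigma\le\sigma_1}P\big(\langle\varepsilon,a(M+\sigma\varepsilon)\rangle<\gamma_0n\big)=O(1/n).$$

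**C3 (interior noise variance).** $P(\hat s(\hat W)>c)\to1$.

If the maximum is attained, a selection satisfying C1 exists whenever $\ell$ is built from arithmetic operations, $\exp$ and $\log$ on a semialgebraic parameter set. This follows from o-minimality, definable choice and $C^1$ cell decomposition [17], [18]. Condition C2 says that the residuals retain a fixed share of the noise. Outside Lemma 5, $\gamma_0$ denotes the constant for $\sigma_1=1$.

Finally, let $L(w)\in[0,\infty]$ be the smallest $L$ such that

$$G(w+v)\le G(w)-\langle a(w),v\rangle+\tfrac L2\|v\|^2\quad\text{for all }v.\tag3$$

We call the fit **stable** if $L(W)=o_P(n)$. Stability is not a standing assumption. Lemma 9 restates it in terms of competing fits.

### D. Existing lemmas

**Lemma 1** (area formula [19]). Let $\Theta$ be a $C^1$ map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and let $f\ge0$ be measurable. Then

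$$\int f\,|\det D\Theta|=\int\sum_{x\in\Theta^{-1}(y)}f(x)\,dy.$$

A $C^1$ image in $\mathbb R^N$ of a manifold of dimension less than $N$ is null.

The next two lemmas are needed only in Section IV.

**Lemma 2** ([20]). Let $d\le m$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+x$ of $\sqrt m$.

**Lemma 3** ([21]). Let $S\succ0$ have eigenvalues $l_1\ge\dots\ge l_d$, and let $R<d$. Consider $-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}S)$ over $\Sigma=\Gamma\Gamma^T+sI$, with $\Gamma\in\mathbb R^{d\times R}$ and $s>0$. A maximizer is obtained from $S$ by replacing $l_{R+1},\dots,l_d$ with their mean, which is the fitted $s$.

## III. Theoretical Analysis

Condition C1 is assumed throughout this section.

### A. Preliminary results

**Lemma 4.** For all $w$ and $v$,

$$G(w+v)\ge G(w)-\langle a(w),v\rangle-\|v\|^2/(2c),\tag4$$

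$$\|a(w)\|^2\le\operatorname{tr}A(w)\le n/c.\tag5$$

The first inequality in (5) is an equality if $\hat s(w)>c$. The function $G$ is Lipschitz and bounded above. On $\Omega$ it is $C^2$, with $\nabla G=-a$ and $B\preceq A\preceq I/c$.

*Proof.* Differentiation gives $-\nabla_w^2\ell=I/s-\operatorname{cov}(\mu\mid w)/s^2\preceq I/c$. Also $G\ge\ell(\cdot,\hat\lambda(w))$, with equality at $w$. These facts give (4) and the second inequality in (5).

The density solves the heat equation $\partial_sp=\frac12\Delta_wp$. Therefore

$$2\,\partial_s\ell=\|\nabla_w\ell\|^2+\Delta_w\ell .$$

At $\hat\lambda(w)$ the left side is nonpositive, and it is zero if $\hat s>c$. This proves the rest of (5).

Equations (4) and (5) make $G$ Lipschitz, and $p\le(2\pi c)^{-n/2}$ bounds it above. Applying (4) at both $w$ and $w+v$ shows that $\nabla G=-a$ wherever $a$ is continuous. Finally, $G-\ell(\cdot,\hat\lambda(w))$ has a minimum at $w$, so $B\preceq A$. ∎

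The likelihood equation for $s$ thus gives $1/V_F=\|a(\hat W)\|^2$. This identity is how the expected information enters (1).

**Lemma 5.** Under C2, $\hat u=O_P(1)$.

*Proof.* Fix $t_0>0$, and take $\gamma_0$ from C2 with $\sigma_1=(1+t_0^2)^{1/2}$. For $0\le t\le t_0$, put

$$\sigma=(1+t^2)^{1/2},\qquad\varepsilon_t=(\varepsilon-tX)/\sigma,\qquad\xi_t=(X+t\varepsilon)/\sigma .$$

The vectors $\varepsilon_t$ and $\xi_t$ are independent standard normal, and $W-tX=M+\sigma\varepsilon_t$. Write $a_t=a(W-tX)$. By (4), for almost every $t$,

$$\frac d{dt}G(W-tX)=\langle X,a_t\rangle=\frac{\langle\xi_t,a_t\rangle-t\langle\varepsilon_t,a_t\rangle}\sigma\le-\frac{\gamma_0nt}{\sigma_1}+e_t,$$

where $e_t=|\langle\xi_t,a_t\rangle|+(\gamma_0n-\langle\varepsilon_t,a_t\rangle)_+$. By (5), C2 and the Cauchy–Schwarz inequality, $Ee_t\le C\sqrt n$.

Suppose that $\hat t\le t_0$ and $2^j\le\hat u\le2^{j+1}$. Since $G(\hat W)\ge G(W)$, the integral of $e_t$ over $[0,\min(t_0,2^{j+1}/\sqrt n)]$ is at least $\gamma_04^j/(2\sigma_1)$. By Markov's inequality this has probability at most $C2^{-j}$. Sum over large $j$, treat negative $t$ in the same way, and use $\hat t=O_P(1)$. ∎

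Let $\chi(w,x)$ be the indicator that the MLE computed from the data $(Y,X)=(w,x)$ is zero. Write $\chi=\chi(W,X)$, and define

$$\mathcal D=\{\hat\psi\text{ is finite},\ a(\hat W)\ne0\},\qquad \Lambda_u=\exp\{-uZ-u^2\|X\|^2/(2n)\}.$$

**Lemma 6.** Almost surely on $\mathcal D$, we have $\hat W\in\Omega$ and $0<V_H<\infty$. For every measurable $f\ge0$,

$$E\big[1_{\mathcal D}f(\hat u,M,\hat W,X)\big]=\phi(0)\int_{\mathbb R}E_Q\big[f(u,M,W,X)\,\chi\,\rho\,\Lambda_u\big]\,du.\tag6$$

*Proof.* Condition on $M$. We have $\hat t=t$ exactly when $\chi(W-tX,X)=1$. By (4), $\chi(w,x)=1$ forces $\langle x,a(w)\rangle=0$. If also $w\in\Omega$, it forces $x^TB(w)x\ge0$.

Take a piece in C1 of dimension less than $n$. The triples $(t,w,x)$ with $w$ in that piece, $a(w)\neq0$ and $x\perp a(w)$ form a $C^1$ manifold of dimension at most $2n-1$. Its image under $(t,w,x)\mapsto(w+tx,x)$ is null. Since $(W,X)$ has a density, $\hat W\in\Omega$ almost surely on $\mathcal D$.

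Locally on $\Omega\cap\{a\ne0\}$, choose a $C^1$ matrix $U(w)$ whose columns are an orthonormal basis of $a(w)^\perp$. Set $\Theta(t,w,y)=(w+tx,x)$ with $x=U(w)y$ and $y\in\mathbb R^{n-1}$. We claim that

$$|\det D\Theta|=|x^TB(w)x|/\|a(w)\|.\tag7$$

To prove this, add a real variable $q$, put $x=U(w)y+q\,a(w)/\|a(w)\|$, and append to $\Theta$ the output $\langle x,a(w)\rangle=q\|a(w)\|$. At $q=0$ the extended map has absolute Jacobian $\|a(w)\|\,|\det D\Theta|$. It is also the composition

$$(t,w,y,q)\mapsto(t,w,x)\mapsto(t,w',x)\mapsto(w',x,\langle x,a(w'-tx)\rangle),\qquad w'=w+tx.$$

The three absolute Jacobians are $1$, $1$ and $|x^TB(w)x|$. This proves (7).

The density of $(W,X)$ at $\Theta(t,w,y)$ is the $Q$-density of $(w,y)$ multiplied by

$$\phi(0)\exp\{-t\langle w-M,x\rangle-t^2\|x\|^2/2\}.$$

Apply Lemma 1 on a countable partition subordinate to the local charts, and substitute $t=u/\sqrt n$. This gives (6). Taking $f$ to be the indicator of $b=0$ shows that $V_H<\infty$. ∎

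For real $K$, define

$$D_K=|\det(I+KB/n)|\exp\{-K\gamma-K^2r^2/(2n)\}.$$

**Lemma 7.** For $0<K<cn$,

$$ED_{-K}\le1,\qquad E[D_K;\,L<n/K]\le1\le E[D_K;\,L\le n/K].\tag8$$

Moreover, $E\operatorname{tr}|B|\le Cn$.

*Proof.* Condition on $M$ and let $\Theta_K(w)=w+Ka(w)/n$. By Lemma 1, for measurable $\mathcal E\subset\Omega$, the quantity $E[D_K;W\in\mathcal E]$ is the mean number of preimages in $\mathcal E$ of an $N(M,I)$ point under $\Theta_K$.

Adding (4) at two points gives $\langle a(w')-a(w),w'-w\rangle\le\|w'-w\|^2/c$. Hence $\Theta_{-K}$ is injective. Adding (3) at two points shows in the same way that $\Theta_K$ is injective on $\{L<n/K\}$. This proves the first two inequalities.

For any $y$, the function $G(w)-n\|w-y\|^2/(2K)$ attains its maximum. At a maximizer $w$, (4) gives $\Theta_K(w)=y$, and maximality gives $L(w)\le n/K$. The image of $\Omega^c$ is null by C1 and Lemma 1. This proves the third inequality.

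Finally, Jensen's inequality gives $E\log D_{-K}\le0$, so

$$\frac nK\,E\log\det(I-KB/n)\le-nE\gamma+\frac K{2c}.$$

Let $K\downarrow0$. Fatou's lemma applies because $B\preceq I/c$, and it gives $E(-\operatorname{tr}B)\le n/\sqrt c$. Now use $\operatorname{tr}|B|\le2n/c-\operatorname{tr}B$. ∎

The next lemma identifies stability with agreement between the local slope $\beta$ and the noise correlation $\gamma$.

**Lemma 8.**

(a) If $\|B'\|=o_P(n)$, then $b-\beta\to0$ and $(\gamma-\beta)_+\to0$ in $Q$-probability.

(b) The fit is stable if and only if $\|B'\|=o_P(n)$ and $\beta-\gamma=o_P(1)$.

(c) In all cases, $L(W)=O_P(n)$.

*Proof.* (a) By Lemma 7, $\operatorname{tr}B'^2\le\|B'\|\operatorname{tr}|B|=o_P(n^2)$. Under $Q$, the conditional mean of $b$ is $\beta$ and its conditional variance is $2\operatorname{tr}B'^2/n^2$. This proves the first claim.

For fixed $K>0$, expanding the logarithm gives $\log\det(I-KB'/n)=-K\beta+o_P(1)$. A scalar Schur complement of a positive definite matrix is at least the smallest eigenvalue of that matrix. Hence

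$$\det(I-KB/n)\ge\big(1-K/(cn)\big)\det(I-KB'/n).$$

It follows that $\log D_{-K}\ge K(\gamma-\beta)-o_P(1)$. By (8) and Markov's inequality, $\limsup P(\gamma-\beta>2\delta)\le e^{-K\delta}$ for each $\delta>0$. Let $K\to\infty$.

(b) Suppose the fit is stable. Since $-LI\preceq B\preceq I/c$, we have $\|B\|=o_P(n)$ and $\operatorname{tr}B/n=\beta+o_P(1)$. Thus $\log D_K=K(\beta-\gamma)+o_P(1)$. The second inequality in (8), used as in (a), gives $(\beta-\gamma)_+=o_P(1)$. Part (a) gives the other direction of $\beta-\gamma=o_P(1)$.

For the converse, note that $I+KB/n\succeq0$ on $\{L\le n/K\}$. On this event Fischer's determinant inequality gives

$$\det(I+KB/n)\le\big(1+K/(cn)\big)\det(I+KB'/n)\le\big(1+K/(cn)\big)e^{K\beta}.$$

So (8) implies

$$1\le\big(1+K/(cn)\big)\,E\big[e^{K(\beta-\gamma)};\,L\le n/K\big].\tag9$$

Also $\beta-\gamma\le1/c+\|\varepsilon\|/\sqrt{cn}$, so the exponential is uniformly integrable. If $\beta-\gamma=o_P(1)$, then (9) yields $P(L\le n/K)\to1$ for every $K$.

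(c) The same upper bound on $\beta-\gamma$, inserted in (9), gives $P(L\le n/K)\ge1-CK$ for small $K$. ∎

**Lemma 9.** In a Gaussian model, put $a_\lambda=\Sigma_\lambda^{-1}(w-\mu_\lambda)$. Let $L^*(w)$ be the smallest constant such that

$$\|a_\lambda-a(w)\|^2\le2L^*\{G(w)-\ell(w,\lambda)\}\quad\text{for all }\lambda.$$

Then $L\le L^*\le L+1/c$.

*Proof.* Write $\Delta=a_\lambda-a(w)$. Concavity of $\ell(\cdot,\lambda)$ gives, for any $L'>L^*$,

$$\ell(w+v,\lambda)\le G(w)-\langle a(w),v\rangle-\langle\Delta,v\rangle-\|\Delta\|^2/(2L').$$

The last two terms sum to at most $L'\|v\|^2/2$. Maximizing over $\lambda$ gives $L\le L^*$.

Conversely, combine (3) with $G(w+v)\ge\ell(w,\lambda)-\langle a_\lambda,v\rangle-\|v\|^2/(2c)$, and take $v=-\Delta/(L+1/c)$. ∎

For instance, a competing fit with $\|a_\lambda-a\|^2$ of order $n$ is compatible with stability as long as its log-likelihood deficit diverges, however slowly.

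### B. Main result

Let $T$ be the left side of (1), with $T=\infty$ where it is undefined.

**Theorem 1.** Under C1–C3, the following are equivalent.

(i) $T$ converges in distribution to $N(0,1)$.

(ii) The total variation distance between the law of $(T,\hat W)$ and $N(0,1)\otimes\operatorname{law}(W)$ tends to zero.

(iii) The fit is stable.

*Proof.* By Lemmas 4 and 6 and C3, we may replace $T$ by the variable equal to $\hat\rho\hat u$ on $\mathcal D$ and to $\infty$ elsewhere. Clearly (ii) implies (i).

**(iii) implies (ii).** We first bound $\|a(\hat W)\|$ from below. Apply (4) at $\hat W$, using $G(\hat W)\ge G(W)$ and $X\perp a(\hat W)$, and compare with (3) at $W$. For all $v$,

$$\langle a(W)-a(\hat W),v\rangle\le(L/2+1/c)\|v\|^2+\hat t^{\,2}\|X\|^2/c.$$

Optimizing over $v$ and using Lemma 5 gives $\|a(W)-a(\hat W)\|^2=o_P(n)$. Also $r\ge\gamma\sqrt n/\|\varepsilon\|$. Therefore the events

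$$\mathcal A_K=\{|\hat u|\le K,\ \|a(\hat W)\|\ge\gamma_0\sqrt n/2,\ \|X\|^2\le2n\}$$

satisfy $\lim_{K\to\infty}\limsup_nP(\mathcal A_K^c)=0$. On $\mathcal A_K$ we have $\hat\rho\le\rho_1:=4/(c\gamma_0)$.

In (6), substitute $y=\rho u$ and bound $\chi$ by one. For every measurable $\mathcal E\subset\mathbb R\times\mathbb R^n$,

$$P\big((T,\hat W)\in\mathcal E,\ \mathcal A_K\big)\le\phi(0)\int_{|y|\le K\rho_1}E_Q\big[1_{\mathcal E}(y,W)\,J_y\big]\,dy,\tag{10}$$

where $J_y=1\{\rho>0,\ |y|\le K\rho\}\,\Lambda_{y/\rho}\le e^{K|Z|}$.

Put $u_0=yr/\gamma$ and

$$J_y^0=1\{\gamma\ge\gamma_0\}\exp\{-u_0Z-u_0^2\|\varepsilon\|^2/(2n)\}.$$

By (2), $E_Q[J_y^0\mid M,\varepsilon]=1\{\gamma\ge\gamma_0\}e^{-y^2/2}$.

By Lemma 8, $b-\gamma\to0$ in $Q$-probability. Both $\|X\|^2/n$ and $\|\varepsilon\|^2/n$ tend to one. Hence $(J_y-J_y^0)_+\to0$ in $Q$-probability for each $y$. The bound $e^{K|Z|}$ gives convergence in mean and permits integration over $y$. So, uniformly in $\mathcal E$, the right side of (10) is at most

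$$\int\phi(y)\,P\big((y,W)\in\mathcal E\big)\,dy+o(1).$$

Letting $K\to\infty$ proves (ii).

**(i) implies (iii).** We verify the criterion of Lemma 8(b) in three steps.

*Step 1: $Q(\chi=1)\to1$.* On $\{\chi=1\}$ we have $0\le\rho\le\|X\|^2/(cnr)$. By C2, the $Q$-laws of $(\rho,Z)$ restricted to this event are therefore tight. Let $Q_\infty$ be a subsequential weak limit. It suffices to show that $Q_\infty$ has mass one.

By (2), (5) and C2, the conditional variance of $Z$ is at most $1-c\gamma_0^2/2$ with probability tending to one. Fatou's lemma gives

$$\int e^{Z^2/2}\,dQ_\infty<\infty.\tag{11}$$

For $\delta>0$, formula (6) gives

$$P(|T|\le\delta,\ |\hat u|\le K)=\phi(0)\,E_Q\Big[\chi\int_{|u|\le K,\ \rho|u|\le\delta}\rho\Lambda_u\,du\Big].$$

For $\rho\ge0$, the inner integral is continuous in $(\rho,Z,\|X\|^2/n)$ and is at most $2\delta e^{K|Z|}$. Pass to the limit along the subsequence, and then let $K\to\infty$ using Lemma 5. By (i),

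$$2\Phi(\delta)-1=\phi(0)\int_{\{\rho>0\}}\int_{-\delta}^{\delta}\exp\Big\{-\frac{yZ}\rho-\frac{y^2}{2\rho^2}\Big\}\,dy\,dQ_\infty .$$

The integrand is at most $e^{Z^2/2}$. Divide by $2\delta\phi(0)$ and let $\delta\downarrow0$. By (11) and dominated convergence, $Q_\infty(\rho>0)=1$.

*Step 2: $\|B'\|=o_P(n)$.* Step 1 gives $Q(b<0)\to0$. Suppose $B'$ has an eigenvalue at most $-\delta n$, with unit eigenvector $e\perp a$. Then

$$b\le\|X\|^2/(cn)-\delta\langle X,e\rangle^2.$$

Since $\langle X,e\rangle$ is conditionally standard normal, the conditional probability of $b<0$ is bounded away from zero for large $n$. Such an eigenvalue must therefore have probability tending to zero. Together with $B'\preceq I/c$, this proves the claim.

*Step 3: $\beta-\gamma=o_P(1)$.* Let $\mathcal G=\{\gamma\ge\gamma_0,\ \|\varepsilon\|^2\le2n\}$. Then $P(\mathcal G)\to1$, and $r\ge\gamma_0/\sqrt2$ on $\mathcal G$. By (6),

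$$1\ge\phi(0)\int_{-K}^KE_Q[1_{\mathcal G}\,\chi\rho\Lambda_u]\,du.$$

By Steps 1 and 2 and Lemma 8(a), the nonnegative variable in brackets differs by a term tending to zero in probability from

$$1_{\mathcal G}\,(\beta_+/r)\exp\{-uZ-u^2\|\varepsilon\|^2/(2n)\}.$$

The latter is at most $Ce^{K|Z|}$. By (2), its conditional mean is $1_{\mathcal G}(\beta_+/r)e^{-u^2\gamma^2/(2r^2)}$. Integration over $u$ gives

$$1\ge\{2\Phi(K\gamma_0\sqrt c)-1\}\,E[1_{\mathcal G}\,\beta_+/\gamma]-o(1).$$

Thus $\limsup E[1_{\mathcal G}\beta_+/\gamma]\le1$. By Lemma 8(a), this nonnegative variable is at least $1-o_P(1)$. It therefore tends to one in probability, and $\beta-\gamma=o_P(1)$. ∎

We can now compare the intervals.

**Theorem 2.** Assume C1–C3 and stability. Put $\tau=\operatorname{tr}A(\hat W)/\operatorname{tr}B(\hat W)$.

(a) With probability tending to one, $1\le\tau\le2/(c\gamma_0)$. Moreover,

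$$V_H/V_F=\tau+o_P(1),\qquad V_FH_{\psi\psi}=1+o_P(1).$$

(b) Up to $o_P(1)$ terms,

$$\pi_*=1-\alpha,\qquad\pi_H=2\Phi(z/\sqrt\tau)-1,\qquad\pi_F=2\Phi(z/\tau)-1.$$

(c) $\mathrm{MSE}_*\to0$ and $\liminf(\mathrm{MSE}_F-\mathrm{MSE}_H)\ge0$. The last inequality is strict if $\liminf P(V_H/V_F>1+\delta)>0$ for some $\delta>0$.

*Proof.* (a) Suppose that $Q((M,W,X)\in\mathcal E_n)\to0$. By (6),

$$P\big((M,\hat W,X)\in\mathcal E_n,\ \mathcal A_K\big)\le2K\rho_1E_Q\big[1_{\mathcal E_n}e^{K|Z|}\big]\to0.$$

So convergence in $Q$-probability at $W$ transfers to convergence in probability at $\hat W$.

Under $Q$, Lemma 8 and its proof show that $b$, $\operatorname{tr}B/n$ and $\gamma$ differ by terms tending to zero in probability. The relation $B\preceq A\preceq I/c$ gives the bounds on $\tau$, and also $\|A\|=o_P(n)$. By (5), $\operatorname{tr}|A|\le2n/c$. The mean and variance calculation of Lemma 8(a) then shows that $(X^TAX-\operatorname{tr}A)/n\to0$ in $Q$-probability. Transferring these statements proves (a).

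(b) The three coverage events are

$$|T|\le z,\qquad |T|\le z\sqrt{V_F/V_H},\qquad |T|\le zV_F/V_H.$$

By Theorem 1(ii), the conditional law of $T$ given $\hat W$ tends to $N(0,1)$ in mean total variation. The variable $\tau$ is a function of $\hat W$. By (a), replacing $V_H/V_F$ with $\tau$ therefore changes each event on a set of vanishing probability.

(c) This follows from (b) and bounded convergence, because $\Phi(z/\tau)<\Phi(z/\sqrt\tau)<\Phi(z)$ for $\tau>1$. ∎

By (a), $V_H^2H_{\psi\psi}$ is also a valid variance estimate, and it requires only the observed FIM. Part (a) also covers the expected FIM computed conditionally on $X$ in Gaussian models with known mean. That matrix is block diagonal with $\psi\psi$ entry $H_{\psi\psi}$, so it gives the same $V_F$ to first order.

## IV. Examples and Numerical Values

### A. Signal-plus-noise problem

Arrange $W$ as an $m\times d$ matrix, so that $n=md$. Let its rows be independent $N(0,\Sigma_*)$ with $I\preceq\Sigma_*\preceq C_0I$. We fit them by $N(0,\Gamma\Gamma^T+sI)$ with $\Gamma\in\mathbb R^{d\times R}$. The rank constraint is nonconvex, and the number of parameters can be proportional to $n$.

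**Proposition 1.** Let $m\to\infty$ and $1\le R<d\le\kappa m$, where $\kappa<1$ and $c<(1-\sqrt\kappa)^2$. Then C1–C3 hold and the fit is stable. No eigenvalue gap or rank condition on $\Sigma_*$ is needed.

*Proof.* The likelihood attains its maximum, and C1 follows from the remark in Section II.C.

*Conditions C2 and C3.* The rows of $w=M+\sigma\varepsilon$ have covariance $\Sigma_\sigma=\Sigma_*+(\sigma^2-1)I$. Let $S=w^Tw/m$ have eigenvalues $l_1\ge\dots\ge l_d$. By Lemma 2, there is $c'>c$ such that $c'\le l_d\le l_1\le C$ outside an event of probability $O(1/n)$, uniformly for $1\le\sigma\le\sigma_1$.

When these bounds hold, we select the fit $\hat\Sigma$ of Lemma 3. Then $a(w)=w\hat\Sigma^{-1}$, and $S\hat\Sigma^{-1}$ is positive semidefinite with trace $d$. Given $w$, the matrix $\varepsilon$ is normal with mean $\sigma w\Sigma_\sigma^{-1}$ and covariance at most the identity. Thus $\langle\varepsilon,a(w)\rangle$ has conditional variance at most $n/c$ and conditional mean

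$$\sigma m\operatorname{tr}(\Sigma_\sigma^{-1}S\hat\Sigma^{-1})\ge n/(C_0+\sigma_1^2).$$

Chebyshev's inequality gives the probability bound in C2.

With probability tending to one, $G(W)\ge-Cn$ and, for all $t$, the least singular value of $W-tX$ is at least $\sqrt m(\sqrt c\,|t|-C)$. Comparison with the unrestricted Gaussian fit gives $G(W-tX)\le-n\log(\sqrt c\,|t|-C)$ for large $|t|$. Hence $\hat t=O_P(1)$, and C2 holds. Lemma 5 now gives $\|\hat W-W\|=O_P(1)$, which proves C3.

*Stability.* Take $w=W$, and write $\ell_S$ for the log-likelihood with sample covariance $S$. Put

$$\theta=\min(l_R-l_{R+1},\,l_d/2)/l_1,\qquad S_\theta=S+\theta(S-\hat\Sigma).$$

The last $d-R$ eigenvalues of $S_\theta$ are positive, are at most $l_R$, and have mean $\hat s$. By Lemma 3, $\hat\Sigma$ also maximizes $\ell_{S_\theta}$.

We have $(1+\theta)\ell_S=\ell_{S_\theta}+\theta\ell_{\hat\Sigma}$. As a function of $\Sigma^{-1}\preceq I/c$, the likelihood $\ell_{\hat\Sigma}$ is strongly concave with constant $mc^2/2$ and is stationary at $\hat\Sigma^{-1}$. So every $\Sigma$ in the model satisfies

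$$\ell_S(\hat\Sigma)-\ell_S(\Sigma)\ge\frac\theta{1+\theta}\cdot\frac{mc^2}4\,\|\Sigma^{-1}-\hat\Sigma^{-1}\|_F^2.$$

Since $\|W\|^2=ml_1$, Lemma 9 gives $L\le2l_1(1+1/\theta)/c^2$.

It remains to bound $l_R-l_{R+1}$ from below. We use an interlacing argument in the manner of [22]. Let $W_k$ be the $k$th column of $W$. The $R$th largest eigenvalue $\zeta_k$ of $WW^T-W_kW_k^T$ lies in $[ml_{R+1},ml_R]$. Let $v_k$ be a corresponding unit eigenvector, chosen as a function of the other columns, and put $g_k=\langle W_k,v_k\rangle$.

Let $v$ and $e$ be unit singular vectors with $W^Tv=\sqrt{ml_R}\,e$. Then

$$(ml_R-\zeta_k)\langle v,v_k\rangle=\sqrt{ml_R}\,e_kg_k.$$

Since $\sum_ke_k^2=1$, it follows that $(l_R-l_{R+1})^{-2}\le(m/l_R)\sum_kg_k^{-2}$.

Given $M$ and the other columns, $g_k$ is normal with variance one. Hence, for $\delta>0$,

$$P\big(\min_k|g_k|\le\delta/d\big)\le\delta,\qquad E\big[g_k^{-2};|g_k|>\delta/d\big]\le d/\delta.$$

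So $\sum_kg_k^{-2}=O_P(d^2)$, and $L=O_P(d\sqrt m)=o_P(n)$. ∎

The ratio $\tau$ need not tend to one here. If $\Sigma_*=I$, then $\gamma=1$ with probability tending to one, so $\tau=d^{-1}\operatorname{tr}\hat\Sigma^{-1}+o_P(1)$. When $d/m$ and $R/d$ have positive limits, the Marchenko–Pastur law and Jensen's inequality show that its limit exceeds one.

For $R=d-1$ the covariance is unstructured and $a(w)=wS^{-1}$. Differentiation gives $\operatorname{tr}B=(m-d-1)\operatorname{tr}S^{-1}$, while $\operatorname{tr}A=m\operatorname{tr}S^{-1}$. Thus $\tau=m/(m-d-1)$ with probability tending to one, for every $\Sigma_*$ allowed above. Table I evaluates the limits in Theorem 2 for this case. The entries come from the formulas, not from simulation.

**Table I. Limiting confidence levels at nominal level 0.95**

| $\lim d/m$ | $\pi_F$ | $\pi_H$ | $\pi_*$ | $\mathrm{MSE}_H/\mathrm{MSE}_F$ |
|---|---|---|---|---|
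| 0.10 | 0.922 | 0.937 | 0.950 | 0.22 |
| 0.25 | 0.858 | 0.910 | 0.950 | 0.19 |
| 0.50 | 0.673 | 0.834 | 0.950 | 0.17 |
| 0.75 | 0.376 | 0.673 | 0.950 | 0.23 |

### B. Gaussian mixture with fitted labels

Stability does not follow from C1–C3. Let $\nu_\eta$ be the point mass at $\eta\in\{-1,1\}^n$, so that every mixture label is a parameter. Take $M=(1,\dots,1)^T$ and $c=1/2$. Then $\hat\eta_i=\operatorname{sign}w_i$ and $a(w)=(w-\hat\eta)/\hat s$.

Condition C1 is immediate. Since $\|\eta\|=\sqrt n$, comparing residual norms gives $\hat t=O_P(1)$. For $w=M+\sigma\varepsilon$, the independent terms $\varepsilon_i(w_i-\hat\eta_i)$ have mean $\sigma-2\phi(1/\sigma)>0.2$, and $\hat s\le\max(c,\sigma^2\|\varepsilon\|^2/n)$. Chebyshev's inequality gives C2. Lemma 5 and $E(|W_1|-1)^2\approx0.67>c$ give C3.

Reversing the $i$th label costs $2|W_i|/\hat s$ in log-likelihood and changes $a_\lambda$ by $2/\hat s$ in norm. By Lemma 9,

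$$L+1/c\ge\frac1{\hat s\min_i|W_i|}.$$

Since $\min_i|W_i|=O_P(1/n)$, the fit is not stable. By Theorem 1, the law (1) fails.

## V. Conclusions and Future Work

For the coefficient of a Gaussian white input, under C1–C3, stability of the nuisance fit is exactly the condition under which $V_H^2/V_F$ studentizes the MLE. The observed information then removes half of the error in $\log V_F$, and its interval is the more accurate of the two whenever they differ at first order. The interval $CI_*$ is asymptotically correct, also conditionally on the residual vector. These results do not conflict with [3]–[5], where $V_H/V_F\to1$.

Three questions remain open. The proof uses the normality of the input, so binary inputs need a different argument. We have treated one coefficient, and joint regions for a growing number of coefficients may need further corrections. Finally, Theorem 1 shows that (1) fails for unstable fits, but it does not identify the limit law that replaces it.
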